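# Trading Off Arms for Switches: Constant Regret with Logarithmically Many Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner holds $B$ of $N$ arms, pays the smallest of their costs in each of $T$ rounds, and is compared with the best single arm. Two arms are known to give regret $\mathcal O(\ln N)$, by algorithms that resample their arms in every round. We ask how often the held set has to change. With one arm, regret $R$ takes about $(T/R)\ln N$ switches. We show that for $2\le B\le N/2$, and for $R$ between order $\ln N$ and order $T$, the optimal number of switches is
$$\Theta\big(L\cdot\min\{\log(N/B),\ L\log_B N\}\big),\qquad L=\log(T/R).$$
A second arm therefore makes regret decay exponentially in the switching budget, and $\mathcal O(\ln N\ln T)$ switches give regret $\mathcal O(\ln N)$. We also give tight bounds for Online Submodular Function Maximization. Against the best set of $k<B$ arms and over long horizons, the optimal number of switches is $\Theta\big(\frac{kB}{B-k}\ln(N/B)\,L\big)$, so one spare arm already gives exponential decay.

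## 1 Introduction

Falck and Orton (2022) studied the following form of prediction with expert advice. An oblivious adversary fixes cost functions $c_1,\dots,c_T:\mathcal A\to[0,1]$ on a set of $N$ arms. In round $t$ the algorithm holds a set $S_t$ of at most $B$ arms, pays $\min_{a\in S_t}c_t(a)$, and then sees all of $c_t$. We work with rewards $r_t=1-c_t$, and write $r_t(S)=\max_{a\in S}r_t(a)$ and $r_t(\emptyset)=0$. The worst-case expected regret is
$$R_T^*=\max_{r_1,\dots,r_T}\ \mathbb E\Big[\max_{a\in\mathcal A}\sum_{t=1}^T r_t(a)-\sum_{t=1}^T r_t(S_t)\Big].$$

In the applications they propose, changing the held set is itself expensive:

1. In an algorithm portfolio, a new solver has to be deployed before it can be run.
2. In multi-path routing, a new route has to be set up before it can carry traffic.

Call a round $t\ge2$ a *switch* if $S_t\ne S_{t-1}$. For given $N$, $B$ and $T$, let $M^*(R)$ be the least $M$ such that some randomized algorithm makes at most $M$ switches on every run and has $R_T^*\le R$.

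When $B=1$, halving the regret requires roughly doubling the number of switches (Altschuler and Talwar, 2018). Does a larger arm budget change this exchange rate? We are not aware of earlier work on the question.

Throughout, $\log$ is to base 2, $L=\log(T/R)$, and $C$ is a sufficiently large absolute constant. Asymptotic notation without a tilde hides only absolute constants.

### 1.1 Contributions

**Theoretical results:** Our main result determines the trade-off between arms, switches and regret.

**Theorem 1.** *If $2\le B\le N/2$ and $C\ln N\le R\le T/C$, then*
$$M^*(R)=\Theta\big(L\cdot\min\{\log(N/B),\ L\log_BN\}\big).$$
*The lower bound holds even if the switching budget only has to be met in expectation.*

| Arms held | Switches for regret $R$ | Source |
|---|---|---|
| $B=1$, for $R\gtrsim\sqrt{T\ln N}$ | $\tilde\Theta\big((T/R)\ln N\big)$ | Altschuler and Talwar (2018) |
| $B=2$ | $\mathcal O\big((T/R)\ln N\big)$ | Bhaskara et al. (2023), with batching |
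| $B=2$ | $\Theta\big(\log(T/R)\ln N\big)$ | Theorem 1 |

With two arms, halving the regret costs only $\mathcal O(\ln N)$ additional switches. Further arms add little. Once $T/R\ge B$, the minimum in Theorem 1 is $\log(N/B)$, so even $B=N^{0.99}$ arms save only a constant factor over two.

Theorem 9 gives the corresponding tight bound against the best set of $k$ arms, for monotone submodular rewards.

**Techniques:** Two independent draws from the Hedge distribution earn a surplus over a single draw. We show that this surplus is large whenever the distribution moves, so a learner that has been forced to switch has also earned negative regret. Our algorithm spends the negative regret on halving its learning rate. The adversary must then concede twice as much surplus to force the same number of switches again, which can happen only logarithmically often. For the lower bounds, we repeat a hard instance at geometrically growing time scales and show that earlier gains cannot pay for later scales.

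### 1.2 Relation to prior work

Falck and Orton (2022) proved a regret bound of $\mathcal O(T^{1/(B+1)}\ln(N)^{B/(B+1)})$. Bhaskara et al. (2023) showed, in a closely related probing model, that two samples per round give $\mathcal O(\ln N)$. Di Gregorio et al. (2026) explain this by cancelling the variance term of Hedge against the gain from the second sample, and the first half of Lemma 4 is that argument. Guan (2026) uses the same surplus to pay for exploration under partial feedback, and groups arms into blocks as we do in Proposition 6(a). Negative regret also appears in list classification (Moran et al., 2023). These results place no constraint on switching.

For one arm, lazy algorithms go back to Kalai and Vempala (2005) and Geulen et al. (2010). Altschuler and Talwar (2018) introduced hard switching budgets, and showed that $M=\mathcal O(\sqrt{T\ln N})$ switches give minimax regret $\min\{T,\tilde\Theta(T\ln N/M)\}$.

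The recent preprint *A Few Experts Suffice* (2026) limits a different resource, the number of distinct experts ever used. It obtains regret $\tilde{\mathcal O}(\sqrt T)$ with polylogarithmically many. Holding all of those experts would give few switches in our model, but with a polylogarithmic arm budget and a regret bound of order $\sqrt T$. We use two arms, and our regret bound does not depend on $T$.

We borrow three further tools: restarts triggered by a variance-like quantity (Cesa-Bianchi et al., 2007), batching (Arora et al., 2012), and experts indexed by their update times (Ben-David et al., 2009).

## 2 Lazy Hedge Pairs

We first note that exponential decay needs both an oblivious adversary and full feedback. Part (a) adapts the argument that Falck and Orton use against deterministic algorithms. All proofs are in the appendix.

**Proposition 2.** *Let $B\le N/2$, and consider an algorithm that makes at most $M\ge1$ switches on every run.*

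*(a) An adversary who sees $S_{t-1}$ before choosing $r_t$ can force regret at least $(T-1)/2-M$.*

*(b) If the algorithm observes only the rewards of the arms it holds, then $R_T^*\ge\frac14\lfloor T/(2M)\rfloor$.*

### 2.1 Paying for switches with surplus

Our algorithm, *Lazy Hedge Pairs* (**LHP**), maintains a distribution $p_t$ and two arms $X_t,Y_t$ drawn from it. For independent $a,a'\sim p_t$, define the mean reward and the *surplus* by
$$\bar r_t=\mathbb E\,r_t(a),\qquad g_t=\mathbb E\,(r_t(a')-r_t(a))_+=\tfrac12\mathbb E\,|r_t(a')-r_t(a)|.$$
Holding both draws earns $\bar r_t+g_t$ in expectation.

For later use, the algorithm takes a prior $\pi$ and a parameter $\theta$, the fraction of the surplus that the learner is able to collect. The basic case has $\pi$ uniform, $D=\ln N$ and $\theta=1$.

> **Algorithm 1: LHP**$(\pi,D,\theta,R)$
>
> **Require:** $D\ge1$, $\theta\in(0,1]$, $R\ge 2D/\theta$.
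>
> Set $\eta\leftarrow D/R$, $G\leftarrow0$ and $p_1\leftarrow\pi$. Draw $X_1,Y_1\sim\pi$ independently.
>
> **For** $t=1,\dots,T$:
>
> 1. Hold $X_t$ and $Y_t$. Observe $r_t$ and set $G\leftarrow G+g_t$.
> 2. If $\theta G<4D/\eta$, set $p_{t+1}\propto p_te^{\eta r_t}$. Obtain $X_{t+1}$ from $X_t$, and $Y_{t+1}$ from $Y_t$, by independent calls to **Move**$(\cdot,p_t,p_{t+1})$.
> 3. Otherwise the current *epoch* ends. Set $\eta\leftarrow\eta/2$, $G\leftarrow0$ and $p_{t+1}\leftarrow\pi$. Draw $X_{t+1},Y_{t+1}\sim\pi$ independently.
>
> **Move**$(x,p,p')$, where $\tau=\sum_a(p'(a)-p(a))_+$:
>
> - *Jump.* With probability $\tau/(1+\tau)$, replace $x$ by a draw from $(p'-p)_+/\tau$.
> - *Reject.* Then, with probability $1-p'(x)/\max\{p(x),p'(x)\}$, replace $x$ by a draw from $p'$.

The distributions $p_t$ and the epochs are determined by the reward sequence alone.

To enforce a hard budget we use a standard device, *freezing*: refuse every switch after the $M$th. If an algorithm exceeds $M$ switches with probability at most $\gamma$, freezing adds at most $\gamma T$ to its expected regret.

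**Theorem 3.** *Let $2D/\theta\le R\le T/2$. For every reward sequence, **LHP** has the following properties.*

*(i) $X_t$ and $Y_t$ are independent, and each has law $p_t$.*

*(ii) $\sum_{t=1}^T\big(r_t(a)-\bar r_t-\theta g_t\big)\le R$ for every $a$ with $\pi(a)\ge e^{-D}$.*

*(iii) With probability at least $1-R/T$, the pair $(X_t,Y_t)$ changes at most $80DL/\theta$ times.*

*In particular, if $N\ge3$ and $2\ln N\le R\le T/2$, two arms achieve $R_T^*\le2R$ with at most $80\ln(N)\log(T/R)$ switches on every run.*

The proof has three steps. The first relates both the regret and the movement of $p_t$ to the surplus.

**Lemma 4.** *Let $I$ be the set of rounds of an epoch, finished or not, with learning rate $\eta$. If $\pi(a)\ge e^{-D}$, then*
$$\sum_{t\in I}\big(r_t(a)-\bar r_t-\theta g_t\big)\le\frac D\eta-\frac\theta2\sum_{t\in I}g_t.$$
*Moreover, a call to **Move** in round $t\in I$ has $\tau\le2\eta g_t$.*

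The second step converts movement into switches. The rejection step of **Move** follows the Shrinking Dartboard of Geulen et al. (2010). Used alone, it would fire at a rate governed by $\max_a p'(a)/p(a)$, which the surplus does not control. The preceding jump brings the rate down to $\tau$. It also preserves the independence of the rejections, which gives the concentration needed for a hard budget.

**Lemma 5.** *If $x\sim p$, each step of **Move** fires with probability $\tau/(1+\tau)$. The output has law $p'$ and is independent of whether the rejection step fired.*

The third step adds up the epochs. Epoch $j=0,1,\dots$ has $D/\eta=2^jR$, so it loses at most $2^jR$. If it finishes, it gains at least $2^jR$. The finished epochs therefore pay for the unfinished one, up to an additive $R$. There are at most $L$ epochs, and $p_t$ moves a total distance $\mathcal O(D/\theta)$ in each.

**Comments on parameters:** The basic algorithm takes $\mathcal O(N\log N)$ time per round. Without freezing it does not use $T$, and $R=2\ln N$ gives regret at most $2\ln N$ at every horizon.

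**Switching costs:** Suppose instead that each switch costs $\kappa\ge1$. Run a single unending epoch with $\eta=1/(16\kappa)$. By Lemmas 4 and 5, the expected switching cost is at most $8\kappa\eta\sum_tg_t=\frac12\sum_tg_t$. Regret plus switching cost is therefore at most $16\kappa\ln N$. With one arm this quantity grows as $\sqrt{\kappa T\ln N}$ (see Altschuler and Talwar, 2018).

### 2.2 Using more than two arms

The two terms of Theorem 1 come from running **LHP** on two kinds of composite arm. Each composite arm occupies half of the budget.

**Proposition 6.** *Under the hypotheses of Theorem 1:*

*(a) $M^*(R)=\mathcal O(L\log(N/B))$;*

*(b) $M^*(R)=\mathcal O(L^2\log_BN)$.*

In (a), a composite arm is a fixed block of about $B/2$ arms. In (b), it is a strategy that keeps a set of candidates for the best arm and holds about $B/2$ random candidates. Such a sample is likely to miss a reward only when few candidates receive it. If the best arm is among those few, the candidate set can be shrunk by a factor of about $\sqrt B$. So $\mathcal O(\log_BN)$ well-timed updates suffice. After batching, each update time takes $\mathcal O(L)$ bits to describe, which gives $D=\mathcal O(L\log_BN)$.

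### 2.3 Lower bounds

Repeating a hard instance at a fixed scale does not work, because the learner can save surplus from one repetition for the next. We let the scale grow instead. For use in Section 3, we allow the benchmark to be $\mathrm{OPT}(k)$, the total reward of the best fixed set of at most $k$ arms.

**Definition 1.** An *$(n,w)$-phase* assigns to each integer scale $z\ge1$ a random reward sequence of length $zn$, together with a set $S^*$ of at most $k$ arms determined by that sequence. For some $\mu\ge0$ not depending on $z$, we require:

- (P1) an algorithm that makes $m$ switches in expectation during the phase earns at most $z(\mu+w/4+2m)$ in expectation;
- (P2) $S^*$ earns at least $z(\mu+w)$ in expectation;
- (P3) each possible value of $S^*$, taken as a fixed set, earns at least $z\mu$ in expectation.

**Lemma 7.** *Suppose an $(n,w)$-phase exists and $R\ge w>0$. Any algorithm with worst-case expected regret at most $R$ against $\mathrm{OPT}(k)$ makes, on some reward sequence, at least*
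$$\frac w8\Big(L-\log\frac nw-6\Big)$$
*switches in expectation.*

**Proposition 8.** *Let $h\ge12$ and $d,k\ge1$ be integers with $(B2^h)^d\le N$. Then there is an $(n,w)$-phase with $n=kdh2^h$ and $w=\frac23kdh$.*

The construction rewards $2^h$ small random groups of arms one after another, each for a geometrically distributed time. The best group is rewarded for about $h$ time units. By memorylessness, switching to the group currently being rewarded is worth only $\mathcal O(1)$ units, however many arms the switch replaces. The construction then recurses $d$ times inside the best group.

## 3 Switching bounds for Online Submodular Function Maximization

We now let the reward in round $t$ be $f_t(S_t)$, where $f_t:2^{\mathcal A}\to[0,1]$ is monotone and submodular and is revealed after the round. This is the set-function case of the problem of Streeter and Golovin (2008). As in Falck and Orton (2022), the benchmark $\mathrm{OPT}(k)=\max_{|S|\le k}\sum_tf_t(S)$ has a smaller budget than the algorithm. Let $M_k^*(R)$ be the analogue of $M^*(R)$ for this benchmark.

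**Theorem 9.** *Let $1\le k<B\le N/C$ and $W=\frac{kB}{B-k}\ln\frac NB$. If $CW\le R\le T/N^2$, then*
$$M_k^*(R)=\Theta\big(W\log(T/R)\big).$$
*The lower bound holds even when each $f_t$ is a maximum of $\{0,1\}$-valued rewards.*

For example, $B=k+1$ gives regret $\mathcal O(k^2\ln N)$ with $\mathcal O(k^2\ln N\ln T)$ switches. The algorithm runs **LHP** on $k$-sets. It holds all of $X_t$ and only a $\theta=(B-k)/k$ fraction of $Y_t$, and submodularity guarantees the same fraction of the surplus.

This algorithm enumerates all $k$-sets. With a larger budget, we obtain a polynomial-time algorithm by using **LHP** as the subroutine in the greedy scheme $\mathbf{OG}_{\mathrm{hybrid}}$ of Falck and Orton.

**Proposition 10.** *Let $N\ge3$ and $T\ge4\ln N$. With $B=2\lceil k\ln T\rceil$, a polynomial-time algorithm has expected regret at most $1+4k\ln N$ against $\mathrm{OPT}(k)$, and makes $\mathcal O(k\ln N\ln^2T)$ switches on every run.*

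For comparison, their guarantee uses budget $k\lceil\ln T\rceil^2$ and gives regret $\mathcal O(k\ln T\ln N)$, with no limit on switching.

## 4 Conclusion

With a second arm, the number of switches needed for regret $R$ is logarithmic rather than linear in $T/R$. We determined this number up to constant factors, both against the best arm and, for long horizons, against the best set of $k$ arms.

Several questions remain. (a) **Remaining parameters:** Theorem 1 does not cover $B>N/2$ or $R<C\ln N$. (b) **Probabilistic guarantees:** Our switching budgets hold on every run, but our regret bounds hold in expectation. How many switches does a high-probability regret bound need? (c) **Efficiency:** Proposition 6(b) uses exponentially many composite arms. Can its bound be attained in polynomial time?

## References

- *A few experts suffice: near-optimal (private) online learning with limited subscriptions.* arXiv:2612.28113, 2026.
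- J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. *COLT*, 2018.
- R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.
- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- A. Bhaskara, S. Gollapudi, S. Im, K. Kollias and K. Munagala. Online learning and bandits with queried hints. *ITCS*, 2023.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 2007.
- S. Di Gregorio, A. Gupta, S. Leonardi and M. Russo. Online convex optimization with sublinear noisy probes. arXiv:2606.14640, 2026.
- D. Falck and T. Orton. Trading off resource budgets for improved regret bounds. *NeurIPS*, 2022. arXiv:2210.05789.
- S. Geulen, B. Vöcking and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.
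- Y. Guan. Bandits with probing: optimal coverage and the role of feedback. arXiv:2609.15248, 2026.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.* 71, 2005.
- P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.* 44, 2015.
- C. L. Mallows. An inequality involving multinomial probabilities. *Biometrika* 55, 1968.
- S. Moran, O. Sharon, I. Tsubari and S. Yosebashvili. List online classification. *COLT*, 2023.
- M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NeurIPS*, 2008.

## Appendix A. Section 2: Lazy Hedge Pairs

We use the following form of the Chernoff bound. If $Z$ is a sum of independent Bernoulli variables with $\mathbb EZ\le\Lambda$, then $\mathbb E\,2^Z\le e^\Lambda\le2^{2\Lambda}$, and so
$$\mathbb P(Z\ge2\Lambda+x)\le2^{-x}.\tag{1}$$

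**Proof of Proposition 2**

(a) Set $r_1=0$. In each round $t\ge2$, give reward 1 to the arms outside $S_{t-1}$ and reward 0 to the rest. The algorithm earns only in rounds that are switches, so it earns at most $M$. The average arm earns at least $(T-1)/2$.

(b) Take $2M$ disjoint intervals of $\lfloor T/(2M)\rfloor$ rounds each. On the all-zero reward sequence, one of them contains no switch with probability at least $1/2$. Give a uniformly random arm reward 1 throughout that interval, and leave all other rewards at 0.

With probability at least $1/4$, the run on the all-zero sequence holds a single set throughout the interval and this set omits the chosen arm. The actual run is then identical and earns nothing. On the remaining runs the algorithm earns no more than the chosen arm. ∎

**Proof of Lemma 4**

We have $\eta\le D/R\le\theta/2$. Since rewards lie in $[0,1]$,
$$\operatorname{Var}_{p_t}(r_t)=\tfrac12\mathbb E\,(r_t(a')-r_t(a))^2\le g_t.$$
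Let $Z_t=\mathbb E_{p_t}e^{\eta r_t}$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\ln Z_t\le\eta\bar r_t+\eta^2g_t$. The epoch starts from $\pi$, so for the arm $a$ in the statement,
$$e^{-D}\exp\Big(\eta\sum_{t\in I}r_t(a)\Big)\le\mathbb E_\pi\exp\Big(\eta\sum_{t\in I}r_t\Big)=\prod_{t\in I}Z_t.$$
Hence $\sum_{t\in I}(r_t(a)-\bar r_t)\le D/\eta+\eta\sum_{t\in I}g_t$. The first claim follows from $\eta\le\theta/2$.

For the second claim, use $Z_t\ge1$, Jensen's inequality and $e^\eta\le2$. With independent $a,a'\sim p_t$,
$$\tau=\frac{\mathbb E\,(e^{\eta r_t(a)}-Z_t)_+}{Z_t}\le\mathbb E\,\big(e^{\eta r_t(a)}-e^{\eta r_t(a')}\big)_+\le\eta e^\eta g_t\le2\eta g_t.\qquad∎$$

**Proof of Lemma 5**

After the jump step, $x$ has law $\big(p+(p'-p)_+\big)/(1+\tau)=\max\{p,p'\}/(1+\tau)$. Therefore
$$\mathbb P(\text{no rejection, output }a)=\frac{p'(a)}{1+\tau}.$$
Summing over $a$ shows that a rejection has probability $\tau/(1+\tau)$. The output has law $p'$ given no rejection, by the display. It also has law $p'$ given a rejection, by construction. ∎

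**Proof of Theorem 3**

(i) The two arms use independent randomness, and their laws follow from Lemma 5 by induction.

(ii) Suppose epochs $0,\dots,J-1$ finish, and let epoch $J$ be the remaining, possibly empty, one. Epoch $j$ has $D/\eta=2^jR$. If it finishes, then $\theta\sum g_t\ge4\cdot2^jR$, so by Lemma 4 it contributes at most $-2^jR$. Epoch $J$ contributes at most $2^JR$. The total is at most
$$2^JR-\sum_{j<J}2^jR=R.$$

(iii) Since $g_t\le1/2$, a finished epoch $j$ lasts at least $8\cdot2^jR$ rounds. So either $J=0$ or $J\le L-2$. In both cases there are at most $L$ epochs.

**Move** is called only while $G<4D/(\theta\eta)$. By Lemma 4, the values of $\tau$ therefore sum to at most $8D/\theta$ over the rounds of one epoch, and to at most $\Lambda=8DL/\theta$ over all rounds.

Consider the arm $X$. Its jump indicators are independent coins with total mean at most $\Lambda$. By Lemma 5 and induction, $X_t$ has law $p_t$ conditionally on all its earlier rejection indicators. A redraw at the end of an epoch preserves this property. So the rejection indicators are also mutually independent, with total mean at most $\Lambda$. The same statements hold for $Y$.

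Apply (1) with $x=L+2$ to each of these four sums, and take a union bound. With probability at least $1-2^{-L}=1-R/T$, the number of changes, including those at the ends of epochs, is at most
$$4(2\Lambda+L+2)+L\le80DL/\theta.$$

For the last statement, take $\pi$ uniform, $D=\ln N$ and $\theta=1$. By (i), the expected reward in round $t$ is $\bar r_t+g_t$, so by (ii) the regret is at most $R$. By (iii), freezing adds at most $R$. ∎

**Proof of Proposition 6**

Let $b=\lfloor B/2\rfloor$.

(a) Partition the arms into at most $4N/B$ blocks of size at most $b$. Treat each block as an arm whose reward is the maximum over the block. The best block earns at least as much as the best arm. Apply Theorem 3 and freezing, with the uniform prior, $D=\ln(4N/B)$, $\theta=1$, and $R/2$ in place of $R$.

(b) We show that if $B\ge2^L$, $R\ge5\log N$ and $L$ is at least a large constant, then regret $52R$ is achievable with $\mathcal O(L^2\log_BN)$ switches. Applied to $R/52$, this proves (b) when $B\ge52T/R$. For smaller $B$ we have $L\log_BN=\Omega(\log N)$, and (b) follows from (a).

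Set $d=\lceil2\log_bN\rceil$. As $B$ is large, $b\ge\sqrt B$. Hence $d\le5\log_BN$ and $dL\le5\log N\le R$.

*Step 1: reduction to a short binary game.* Divide time into $n=\lceil T/z\rceil$ batches of $z=\lceil R/(dL)\rceil\le2R/(dL)$ rounds, padding the last batch with zero rewards. Then
$$16dL\le n\le d\,4^L.$$
After batch $s$, draw $U_s$ uniformly from $(0,1]$. Let $A_s$ be the set of arms whose average reward in the batch is at least $U_s$.

For a set $S$ chosen before $U_s$, the probability that $S$ meets $A_s$ is the largest batch average of an arm in $S$. This is at most the batch average of $r_t(S)$, with equality when $S$ is a single arm. So it suffices to obtain regret $26dL$ in the $n$-round game where $S$ earns $\mathbf 1[S\cap A_s\ne\emptyset]$, for arbitrary fixed sets $A_s$. Multiplying by $z$ then gives $52R$.

*Step 2: composite arms.* Draw a uniformly random ordering of $\mathcal A$. For $v\in\{0,1\}^n$, define the candidate set
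$$V_s(v)=\mathcal A\cap\bigcap_{i<s:\ v_i=1}A_i.$$
In round $s$, the composite arm $v$ holds the first $b$ elements of $V_s(v)$, or all of them if there are fewer. Let the prior $\pi$ make the bits of $v$ independent Bernoulli variables with mean $q=4^{-L}$. Note that $qn\le d$.

Fix an arm $a^*$. Define $v^*$ recursively by setting $v^*_s=1$ exactly when
$$a^*\in A_s\quad\text{and}\quad|V_s(v^*)\cap A_s|<|V_s(v^*)|/\sqrt b.$$
This string does not depend on the ordering. The candidate set always contains $a^*$, so $v^*$ has at most $d$ ones. Therefore
$$\ln\frac1{\pi(v^*)}\le d\ln\frac1q+2qn\le4dL.$$
If $a^*\in A_s$ and $v_s^*=0$, then $v^*$ misses $A_s$ with probability at most $(1-1/\sqrt b)^b\le e^{-\sqrt b}$ over the ordering. Also $ne^{-\sqrt b}\le dB^2e^{-\sqrt b}\le d$ for large $B$. So the expected reward of $v^*$ is at least that of $a^*$ minus $2d$.

*Step 3: running **LHP**.* Condition on the ordering. Run **LHP** on the composite arms with $D=4dL$, $\theta=1$ and regret parameter $R'=8dL$, and hold the union of the two proposed sets. By Theorem 3, the regret against $v^*$ is at most $R'$. Since $\log(n/R')\le2L$, the pair of strings changes at most $160DL$ times, except with probability $R'/n$.

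The only other source of a switch after round $s$ is that bit $s$ of $X_{s+1}$ or of $Y_{s+1}$ equals 1. We claim that all these bits are independent Bernoulli$(q)$ variables.

The rewards of $v$ through round $s$ depend only on $v_1,\dots,v_{s-1}$. So under $\pi$, under $p_{s+1}$, and under the normalized $(p_{s+1}-p_s)_+$, the bits $v_s,\dots,v_n$ are i.i.d. Bernoulli$(q)$ and independent of the earlier bits. The firing probabilities in round $s$ also depend only on the earlier bits. By induction, we may therefore generate the process by storing only prefixes: after round $s$, update each prefix of length $s-1$, and then append a fresh bit. This proves the claim.

These bits have total mean at most $2d$. By (1), more than $4d+2L$ of them equal 1 with probability at most $4^{-L}\le R'/n$. Now freeze after $160DL+4d+2L=\mathcal O(dL^2)$ switches. The regret against $a^*$ is at most $2d+R'+2R'\le26dL$. ∎

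**Proof of Lemma 7**

Let $z_0=\lceil R/w\rceil\le2R/w$, let $z_j=2^jz_0$, and let $\ell=\lfloor\log\frac{Tw}{2nR}\rfloor$. We may assume $\ell\ge1$, since otherwise the claimed bound is negative. Independent phases of scales $z_0,\dots,z_{\ell-1}$ fit into $T$ rounds.

For $J<\ell$, consider the random sequence consisting of phases $0,\dots,J$ followed by zero rewards. The expected number $m_j$ of switches in phase $j$ is the same for every $J\ge j$. Property (P1) applies to each phase, because the earlier phases can be regarded as internal randomness of the algorithm.

Compare the algorithm with the set $S^*$ of phase $J$. This set is independent of the earlier phases, so by (P2) and (P3) it earns at least $z_Jw+\mu\sum_{j\le J}z_j$ in expectation. Hence
$$R\ge z_Jw-\sum_{j\le J}z_j\Big(\frac w4+2m_j\Big).$$
Divide by $z_J$ and sum over $J<\ell$, using $\sum_{J\ge j}z_j/z_J\le2$. This gives
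$$2w\ge\frac{2R}{z_0}\ge\frac{\ell w}2-4\sum_{j<\ell}m_j.$$
So the sequence with $J=\ell-1$ causes at least $w(\ell-4)/8$ switches in expectation, and therefore so does one of its realizations. Finally, $\ell\ge L-\log(n/w)-2$. ∎

**Proof of Proposition 8**

Let $K=B2^h$, and fix a pool $P_0$ of $K^d$ arms. There are $d$ levels. Level $i$ consists of $2^h$ *slots* of $hz$ rounds each. For each slot, independently draw:

- a uniformly random group $Q\subset P_{i-1}$ of size $|P_{i-1}|/K$;
- a duration $H\in\{1,\dots,h\}$ with $\mathbb P(H\ge j)=2^{1-j}$ for $1\le j\le h$.

The arms of $Q$ receive reward 1 in the first $Hz$ rounds of the slot. All other rewards in the slot are 0. Let $P_i$ be the group of the first slot of level $i$ with the largest duration. Then $P_d$ is a single arm.

Repeat this whole construction $k$ times independently, and let $S^*$ consist of the final arms. The total length is $zkdh2^h$. We take $\mu=0$, so (P3) is trivial.

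*(P2).* A level contains a slot with $H=h$ with probability
$$1-(1-2^{1-h})^{2^h}\ge1-e^{-2}\ge\tfrac23.$$
The final arm of a repetition lies in every pool of that repetition. So $S^*$ earns at least $\frac23zkdh=zw$ in expectation.

*(P1).* Fix a slot. The set held in its first round is chosen before $Q$ and $H$ are drawn. It meets $Q$ with probability at most $B/K=2^{-h}$, and $\mathbb EH\le2$. So the expected reward collected in the slot before this set is changed is at most $2z\,2^{-h}$.

Suppose the set is first changed in round $u\ge2$ of the slot. If round $u-1$ carried no reward, none remains in the slot. Otherwise, all that the history reveals about $H$ is that $H\ge j$, where $j=\lceil(u-1)/z\rceil$. The expected number of rewarded rounds remaining is then at most
$$z\,\mathbb E[H-j+1\mid H\ge j]\le2z.$$
Summing over the $kd2^h$ slots, the algorithm earns at most $z(2kd+2m)$ in expectation. Since $h\ge12$, we have $2kd\le w/4$. ∎

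**Proof of Theorem 1**

The upper bound is Proposition 6. For the lower bound we may assume $L\ge28$.

First suppose $N/B\ge2^{12}$. Apply Proposition 8 with
$$k=1,\qquad h=\min\{\lfloor L/2\rfloor,\lfloor\log(N/B)\rfloor\},\qquad d=\Big\lfloor\frac{\log N}{h+\log B}\Big\rfloor\ge1.$$
Then $w\le\log N\le R$ and $n/w\le2^{h+1}$. Lemma 7 gives at least $\frac{dh}{12}(L-h-7)\ge dhL/48$ switches. Since $h\ge\frac13\min\{L,\log(N/B)\}$ and $\log_BN\ge1$,
$$dh\ge\frac{h\log N}{2(h+\log B)}\ge\frac14\min\{\log N,\ h\log_BN\}\ge\frac1{12}\min\{\log(N/B),\ L\log_BN\}.$$

If $2\le N/B<2^{12}$, it suffices to prove a bound of $\Omega(L)$. For $j=1,2,\dots$, let stage $j$ last $z_j=8^j\lceil R\rceil$ rounds, during which a single fresh uniformly random arm has reward 1. There is room for $\Omega(L)$ stages.

Let $m_j$ be the expected number of switches in stage $j$. The algorithm earns at most $z_j/7$ before this stage. During the stage it earns at most $z_j(1/2+m_j)$ in expectation, because $B\le N/2$. On the sequence whose rewards are zero after stage $j$, we obtain
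$$R\ge z_j\big(\tfrac12-\tfrac17-m_j\big).$$
Since $R\le z_j/8$, every stage has $m_j\ge1/5$. ∎

## Appendix B. Section 3: Switching bounds for Online Submodular Function Maximization

**Proof of Theorem 9, upper bound**

First suppose $B\le2k$. Run **LHP** on the $k$-subsets of $\mathcal A$, with rewards $f_t$, the uniform prior, $D=k\ln(eN/k)$, $\theta=(B-k)/k$ and regret parameter $R/2$. Then $D/\theta=\mathcal O(W)$, so Theorem 3 applies.

At the start, draw a uniformly random set $I\subset\{1,\dots,k\}$ of size $B-k$. List the elements of $Y_t$ as $y_1,\dots,y_k$ according to a fixed order on $\mathcal A$, and hold
$$S_t=X_t\cup\{y_i:i\in I\}.$$
This set changes only when $(X_t,Y_t)$ does. By submodularity and monotonicity,
$$f_t(S_t)-f_t(X_t)\ge\sum_{i\in I}\Big(f_t\big(X_t\cup\{y_1,\dots,y_i\}\big)-f_t\big(X_t\cup\{y_1,\dots,y_{i-1}\}\big)\Big).$$
The expectation of the right side over $I$ is $\theta\big(f_t(X_t\cup Y_t)-f_t(X_t)\big)$, which is at least $\theta\big(f_t(Y_t)-f_t(X_t)\big)_+$. Hence $\mathbb Ef_t(S_t)\ge\bar r_t+\theta g_t$. Theorem 3 and freezing now give regret at most $R$ with $\mathcal O(WL)$ switches.

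If $B>2k$, partition the arms into $N'\le5kN/B$ blocks of size at most $\lfloor B/(2k)\rfloor$. Evaluating $f_t$ on unions of blocks gives a monotone submodular function, and the best $k$ blocks earn at least $\mathrm{OPT}(k)$. Apply the previous algorithm to the blocks with budget $2k$. Now $\theta=1$ and $D\le k\ln(5eN/B)=\mathcal O(W)$. ∎

**Proof of Theorem 9, lower bound**

The hypotheses give $L\ge2\log N$. By Lemma 7, it suffices to construct an $(n,w)$-phase with $w=\Theta(W)$ and $n/w\le2N$.

If $B-k>k/24$, then $W=\Theta(k\ln(N/B))$. Proposition 8 with $d=1$ and $h=\lfloor\log(N/B)\rfloor$ gives the required phase.

Now let $B-k\le k/24$. We use a sparse version of the batched random instance of Altschuler and Talwar (2018), and two published facts.

- (Klein and Young, 2015.) Let $Z$ be binomial with mean $\lambda$ and success probability at most $1/2$. If $0<\delta\le1/2$ and $\delta^2\lambda\ge3$, then $\mathbb P(Z\ge(1+\delta)\lambda)\ge e^{-9\delta^2\lambda}$.
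- (Mallows, 1968.) If $(Z_a)$ is a multinomial vector, then $\mathbb P(Z_a\le x_a\text{ for all }a)\le\prod_a\mathbb P(Z_a\le x_a)$ for all thresholds $x_a$.

Set
$$\nu=\lfloor N/k\rfloor,\qquad\delta=\frac{12(B-k)}k\le\frac12,\qquad\lambda=\Big\lfloor\frac{\ln\nu}{9\delta^2}\Big\rfloor.$$
For $C$ large we have $\ln\nu\ge30$, and so $\delta^2\lambda\ge3$.

The phase has $n=N\lambda$ slots of $z$ rounds each. Throughout each slot, one independent uniformly random arm has reward 1 and all others have reward 0. Let $Z_a$ be the number of slots that reward arm $a$. Fix $k$ disjoint groups of $\nu$ arms, and let $S^*$ contain the first arm with the largest $Z_a$ in each group. Take
$$\mu=k\lambda,\qquad w=k\delta\lambda/3=4(B-k)\lambda.$$
Then $w=\Theta\big(\frac{k^2}{B-k}\ln\nu\big)=\Theta(W)$ and $n/w\le N$.

*(P3).* Only one arm is rewarded at a time, so a set $S$ earns $z\sum_{a\in S}Z_a$. For a fixed $k$-set this has mean $z\mu$.

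*(P1).* The set held at the start of a slot contains the rewarded arm with probability at most $B/N$. If it does not, the algorithm earns in that slot only by switching. Its expected reward is therefore at most $z(B\lambda+m)=z(\mu+w/4+m)$.

*(P2).* By the first fact, each arm has $Z_a\ge(1+\delta)\lambda$ with probability at least $1/\nu$. By the second, the maximum $Z$ over a group reaches this value with probability at least $1-1/e$. For any arm $a$ of the group,
$$\mathbb E(\lambda-Z)_+\le\mathbb E(\lambda-Z_a)_+=\tfrac12\mathbb E|Z_a-\lambda|\le\tfrac12\sqrt\lambda\le\frac{\delta\lambda}{2\sqrt3}.$$
Hence
$$\mathbb EZ-\lambda\ge\Big(1-\frac1e-\frac1{2\sqrt3}\Big)\delta\lambda\ge\frac{\delta\lambda}3.$$
Summing over the $k$ groups gives (P2). ∎

**Proof of Proposition 10**

Run $\lceil k\ln T\rceil$ independent copies of the frozen two-arm algorithm of Theorem 3, each with $R=2\ln N$. Let $S_{t,i}$ be the union of the arms held by the first $i$ copies in round $t$. Give copy $i$ the rewards
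$$r_t^{(i)}(a)=f_t(S_{t,i-1}\cup\{a\})-f_t(S_{t,i-1}).$$
The algorithm holds the union over all copies. Each copy makes $\mathcal O(\ln N\ln T)$ switches, which gives the switching bound.

Let $F_i=\sum_tf_t(S_{t,i})$, and condition on the copies before copy $i$. The rewards of copy $i$ are then fixed, so its expected regret is at most $4\ln N$. By submodularity, its best arm earns at least $(\mathrm{OPT}(k)-F_{i-1})/k$. By monotonicity, $F_i-F_{i-1}$ is at least the reward of copy $i$. So $\Delta_i=\mathrm{OPT}(k)-\mathbb EF_i$ satisfies
$$\Delta_i\le(1-1/k)\Delta_{i-1}+4\ln N,\qquad\Delta_0\le T.$$
This gives $\Delta_i\le Te^{-i/k}+4k\ln N$, which is at most $1+4k\ln N$ at $i=\lceil k\ln T\rceil$. ∎
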